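# How Cheap Can Lightning Be? The Optimal Cost of a Network of Transaction Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Transaction channels save blockchain fees at the price of locking up capital. The cost of one channel is well understood, and a hub is known to be within a factor of two of the cheapest network. The cost of the cheapest network itself has remained unknown.

We determine this cost to first order, over all topologies and all adaptive policies, for large economies of small Poisson transfers in which either fluctuations or net flows dominate the cost. Channels and blockchain records have two parties, users cooperate, payments can be split freely, and every transfer is carried out. When fluctuations dominate, any demand pattern can be served as cheaply as if the users traded in isolated pairs, at half the cost of a hub. When net flows dominate, the optimum is given by matching earners to spenders in order of size, and a hub costs between $\sqrt2$ and $2$ times as much.

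In both cases a near-optimal network keeps a vanishing share of its capital at pure intermediaries. For bounded per-user demand that is either balanced or persistently unbalanced, we also obtain the equilibrium fee. Miners earn asymptotically 2 to 4 times more from a hub than from an optimal network.

## 1 Introduction

The lightning network [PD16] moves payments off the blockchain and onto channels, each funded by two participants. Money in a channel earns no interest, and replenishing a depleted channel requires a blockchain record. The trade-off between these two costs determines what users pay. It also determines the demand for records, and hence the revenue that secures the blockchain.

Brânzei, Segal-Halevi and Zohar [BSZ17] analyzed this trade-off in two topologies. Users who trade in isolated *pairs* share one channel per pair. Users who trade with everyone can join a *star* around a bank, which doubles the cost per user. Their work leaves open how the channels should be configured, and what the fee market looks like when they are configured well.

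In particular, is the factor of two the price of being able to pay everyone, or only the price of using a bank? We show that it is the price of the bank, and we compute what the best network costs.

**Summary of our findings.** Let $r$ be the interest rate and $\phi$ the fee per record. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of the daily net receipts of user $i$. The answer involves two quantities:

$$
B=\frac32\sum_i(\phi r^2\sigma_i^2)^{1/3},
\qquad
D=\int_0^V\sqrt{2r\phi\Big(\frac1{\mu_+(s)}+\frac1{\mu_-(s)}\Big)}\;ds .
\tag{1}
$$

Here $V$ is the total daily net flow from spenders to earners. When both sides are sorted by size, $\mu_+(s)$ and $\mu_-(s)$ are the net flows of the earner and the spender who account for the $s$-th coin.

We assume cooperative users, two-party channels and records, free splitting and routing, and that all transfers are made. The following statements are asymptotic. They concern economies in which transfers are small relative to the locked capital and no user accounts for a noticeable share of the cost.

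- **If $D\ll B$, the optimal cost is $B$.** This is the cost of the pairs topology, and it is attainable whoever pays whom. The star costs $2B$.
- **If $B\ll D$, the optimal cost is $D$.** The star costs between $\sqrt2D$ and $2D$.
- **Concentrating capital is inefficient.** If pure intermediaries hold a share $\kappa$ of the channel endpoints, weighted by capacity, the cost rises by a factor of at least $(1-\kappa)^{-2/3}$ in the first case and $(1-\kappa)^{-1/2}$ in the second.
- **Efficiency lowers the miners' revenue.** Fix the block size and let the number of users grow, with bounded demand per user. The equilibrium fee under the star is $2^{3/2}$ times that under an optimal network if all users are balanced. It is 2 to 4 times as high if the average of $|\mu_i|$ stays bounded away from zero.

These conclusions rest on bounds valid for every demand matrix (Theorem 2.1). When $B$ and $D$ are comparable, we determine the optimum only up to a constant factor.

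### 1.1 An overview of our approach

Every channel and every record has two ends. The star gives one end of each to a bank that has no payments of its own. An efficient network must put both ends to use.

**Sharing channels.** We connect users with similar needs by a *mesh* of thin channels. The mesh gives each user the same total capacity as the star, with half the capital. It cannot realize every vector of balances, since not all users can be full at once. It can, however, realize balances that are no more spread out than the uniform distribution. A well-managed balance is approximately triangular under fluctuations and uniform under a steady flow, so in both cases it fits.

**Sharing records.** A user who is running low pays a user who is running high on the blockchain, and is repaid through the mesh. One record then replenishes both, even if they never trade with each other.

**The lower bound.** We divide the cost of an arbitrary policy among the users and bound each share. An equal split of every fee works for fluctuations, but it is too weak for net flows. There we construct a split that depends on the amount transferred and is subadditive. Subadditivity rules out gains from relaying money through other nodes, including relays spread over time.

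### 1.2 Related Work

The square-root and cube-root laws for one cash balance go back to Baumol [Bau52] and Miller and Orr [MO66], where the triangular distribution also appears. For channels they were developed in [BSZ17] and by Guasoni, Huberman and Shikhelman [GHS24].

The closest works are [SZ20] and [GHS25]. Sali and Zohar [SZ20] study state-independent routing. They prove that a hub is a 2-approximation and that this is tight for paired demand. They also find the best spanning tree for symmetric demand, and leave general topologies open. Charging each channel to its two endpoints, as we do, underlies their approximation bound. Guasoni, Huberman and Shikhelman [GHS25] give necessary conditions for an optimal topology and bounds on its cost, and show that a single hub is optimal only in special circumstances. Both papers price a channel by the flow rates assigned to it. We let routing and settlement depend on the state of the whole network, and obtain matching upper and lower bounds. Approximation guarantees for stars on a fixed sequence of transfers appear in [AWW18, CKS+25].

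Dandekar et al. [DGGP11] show that feasibility depends only on the total balance of each node. They also show that complete credit networks match the failure probability of a centralized currency up to constant factors. Pickhardt [Pic26] studies the polytope of feasible balances and its cut constraints. For the complete graph, this polytope is described by Moon's theorem on tournament scores [Moo63]; see [AK22] for its formulation as a comparison with the uniform distribution. Rebalancing by a blockchain payment that is repaid off-chain is standard; see, e.g., [SH25]. Matching by size is a classical solution of assignment problems [Bec73]. The difficulty here is to prove that no dynamic policy improves on such a matching.

## 2 Model

We use the cost model of [BSZ17]. A record costs $\phi>0$ [bitcoins], and locked money costs $r>0$ [per day]. Participants can borrow freely at this rate.

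**Demand.** There are $n$ users. Transfers from $i$ to $j$ form a Poisson process of rate $\lambda_{ij}$ [transfers-per-day] and have size $z_{ij}$ [bitcoins]. These processes are independent, the rates and sizes are arbitrary, and every transfer must be made when it arrives.

Let $X_i(t)$ be the net amount received by $i$ up to time $t$, and put

$$
\mu_i=\sum_j(\lambda_{ji}z_{ji}-\lambda_{ij}z_{ij}),\qquad
\sigma_i^2=\sum_j(\lambda_{ji}z_{ji}^2+\lambda_{ij}z_{ij}^2).
$$

We assume $\sigma_i>0$. We call $\mu_it$ the *drift* of $i$, and the martingale $M_i(t)=X_i(t)-\mu_it$ its *noise*. Let $z_i$ be the largest transfer involving $i$.

**Channels.** The nodes are the users and any finite number of *banks*, which have $X_i=0$. The channel between $i$ and $j$ has a capacity $c_{ij}\ge0$, divided into two nonnegative balances. Let $\mathrm{out}_i$ be the sum of $i$'s balances and $\mathrm{in}_i$ the sum of its partners' balances in the same channels. Put $W_i=\mathrm{out}_i+\mathrm{in}_i$, so the locked capital is $\frac12\sum_iW_i$.

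**Records.** A record has two parties $i,j$, who deposit real amounts $u,v$. A negative deposit is a withdrawal. The record adds $u$ to $\mathrm{out}_i$, $v$ to $\mathrm{out}_j$, and $u+v$ to $c_{ij}$. It therefore adds $v$ to $\mathrm{in}_i$ and $u$ to $\mathrm{in}_j$. This covers opening, closing and resetting a channel. Two special cases will be useful:

- A *swap* has $u=-v$. One party pays the other on the blockchain and is repaid through the network. A direct blockchain transfer is a swap that cancels a transfer.
- A *resizing* has $u=v$.

Apart from records, capacities are constant and $\mathrm{out}_i$ has the same increments as $X_i$.

**Policies.** A policy chooses an initial state and a locally finite sequence of records. It may use independent randomness and all transfers up to and including the present. At every time, after all events of that instant, some nonnegative balances must realize the capacities $c_{ij}$ and the totals $\mathrm{out}_i$. Two states with the same capacities differ by a flow, so this amounts to free splitting, routing and off-chain rebalancing. The cost of a policy is

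$$
\limsup_{t\to\infty}\frac1t\,\mathbb E\Big[\frac r2\sum_i\int_0^tW_i+\phi\cdot\#\{\text{records up to time }t\}\Big]
\qquad\text{[bitcoins-per-day]},
$$

and $\mathrm{OPT}$ is the infimum over all policies.

**The optimal cost.** Define

$$
b_i=(\phi r^2\sigma_i^2)^{1/3},\qquad d_i=(\phi r|\mu_i|)^{1/2},\qquad
\Gamma=r\sum_iz_i+\max_i(b_i+d_i).
$$

Call $i$ an *earner* if $\mu_i>0$ and a *spender* if $\mu_i<0$. The sum of $|\mu_i|$ has the same value $V$ on both sides. Partition $[0,V]$ into intervals $J_i$ of length $|\mu_i|$, one for each earner, in nondecreasing order of length. Set $\mu_+(s)=|\mu_i|$ on $J_i$. Define $J_i$ for spenders, and $\mu_-$, in the same way. This defines $B$ and $D$ in (1), with $D=0$ if $V=0$.

We have $B=\frac32\sum_ib_i$. Also $\sum_id_i=\sqrt{r\phi}\int_0^V(\mu_+^{-1/2}+\mu_-^{-1/2})$, so

$$
D/\sqrt2\le\sum_id_i\le D. \tag{2}
$$

**Theorem 2.1 (Optimal cost).** *There is an absolute constant $C$ such that, for every demand and every $\varepsilon\in(0,1)$,*

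$$
\max\Big\{B-\tfrac32D-r\sum_iz_i,\;\;D-3B\Big\}\;\le\;\mathrm{OPT}\;\le\;(1+\varepsilon)(B+D)+C\varepsilon^{-12}\,\Gamma .
$$

*The upper bound is achieved on a fixed graph with one bank and $O(n/\varepsilon^2)$ channels.*

Sections 3–5 prove this theorem. A sequence of instances is a *large economy* if $\Gamma=o(B+D)$. It is *noise-dominated* if $D=o(B)$, and *drift-dominated* if $B=o(D)$.

**Corollary 2.2.** *In a large economy, $\mathrm{OPT}=\Theta(B+D)$. Moreover, $\mathrm{OPT}\sim B$ if it is noise-dominated, and $\mathrm{OPT}\sim D$ if it is drift-dominated.*

*Proof.* Letting $\varepsilon\to0$ slowly gives everything except the general lower bound. If $D\le B/3$, then $\mathrm{OPT}\ge B/2-\Gamma$. Otherwise, multiply $\phi$ by $18^6$. This multiplies $\mathrm{OPT}$ by at most $18^6$, so $18^6\,\mathrm{OPT}\ge18^3D-3\cdot18^2B\ge9\cdot18^2D$. ∎

**Two tools.** The *position* of node $i$ is $x_i=\mathrm{out}_i-W_i/2$. Positions sum to zero. A swap moves position from one party to the other, and a resizing changes no position. By Gale's theorem on flows [Gal57], positions that sum to zero can be realized by nonnegative balances if and only if

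$$
\sum_{i\in S}x_i\le\frac12\sum_{i\in S,\,j\notin S}c_{ij}\qquad\text{for every set of nodes }S. \tag{3}
$$

Our constructions use one bank. A policy *serves* processes $(X_i')$ if it is feasible when each user $i$ has receipts $X'_i$ and the bank has receipts $-\sum_iX'_i$. Policies can be run side by side by adding their balances. Thus, if we write $(X_i)$ as a sum of components and serve each component, we obtain a policy for the true demand. Its cost is at most the sum of the costs, and the bank's receipts add up to zero.

## 3 Analysis of a Single User

### 3.1 A channel with a bank

We begin with the familiar single-channel costs, in the form that we need.

**Lemma 3.1 (Cost of a bank channel).** *A channel between user $i$ and the bank can serve the noise of $i$ at cost at most $3b_i$, or its drift at cost at most $2d_i$.*

*Proof.* For the noise, take capacity $2h$ with $h=b_i/r$. Swap the position back to zero whenever its absolute value reaches or exceeds $h$. By Wald's identity, the time $T$ between swaps satisfies $\sigma_i^2\,\mathbb ET=\mathbb EM_i(T)^2\ge h^2$. The cost is at most $2rh+\phi\sigma_i^2/h^2=3b_i$.

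For a nonzero drift, take capacity $w=d_i/r$ and swap the amount $w$ every $w/|\mu_i|$ days. The cost is $rw+\phi|\mu_i|/w=2d_i$. ∎

### 3.2 The cost of noise

The next bounds hold for a user in any network, however its channels change over time.

**Lemma 3.2 (Cost of noise).** *Let $R_i(t)$ count the records up to time $t$ to which user $i$ is a party. Under every policy,*

$$
\mathbb E\Big[r\int_0^tW_i+\phi R_i(t)\Big]\ge(3b_i-3d_i-2rz_i)\,t-\phi .
$$

*Proof.* Drop the index $i$. We may assume $d\le b$. For $x,y\ge0$ let

$$
\Phi(x,y)=\big(3b-r(x+y)\big)^+\,\frac{xy}{\sigma^2}.
$$

Writing $w=x+y$, we have $0\le\Phi\le\max_{w\ge0}(3b-rw)w^2/(4\sigma^2)=b^3/(r^2\sigma^2)=\phi$.

Evaluate $\Phi$ at $x=\mathrm{out}+z$ and $y=\mathrm{in}+z$. At each instant, process the transfer before the records. A transfer of signed size $s$ moves $(x,y)$ to $(x+s,y-s)$, which is still nonnegative. Transfers therefore change $\Phi$ at the expected rate

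$$
(3b-rw)^+\,\frac{\mu(y-x)-\sigma^2}{\sigma^2}
\le-(3b-rw)+\frac{9b^2|\mu|}{4r\sigma^2}.
$$

The last term equals $9d^2/(4b)\le3d$. The records of one instant raise $\Phi$ by at most $\phi$, and only if $i$ is a party to one of them. Since $w=W+2z$,

$$
-\phi\le\mathbb E[\Phi_t-\Phi_0]\le(-3b+3d+2rz)t+\mathbb E\Big[r\int_0^tW+\phi R(t)\Big].\qquad∎
$$

### 3.3 The cost of drift

A *tariff* is a function $P:\mathbb R\to[0,\phi]$ with $P(0)=0$ and $P(x+y)\le P(x)+P(y)$ for all real $x,y$. We first consider a deterministic account that pays a tariff on its deposits and withdrawals.

**Lemma 3.3 (Draining account).** *Let $\alpha,\mu>0$ and $p\ge0$. Let $P$ be a tariff with $P(x)\ge px-\alpha x^2$ for $x>0$. Suppose $y:[0,L]\to[0,\infty)$ decreases at rate $\mu$, apart from finitely many jumps $x_1,x_2,\dots$ of either sign. Then*

$$
\sum_kP(x_k)+2\alpha\mu\int_0^Ly\;\ge\;p\mu L-2\phi .
$$

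*Proof.* Let $Q(y)=\alpha y^2-py$, and for $y\ge0$ let

$$
\Psi(y)=\inf_{w\ge0}\,[P(w-y)+Q(w)].
$$

Since $Q\ge-P\ge-\phi$ on $[0,\infty)$, and $w=0$ is allowed, we have $|\Psi|\le\phi$. Subadditivity gives $\Psi(y)-\Psi(y+x)\le P(x)$ at each jump.

For $w>y$,

$$
Q(y)-Q(w)\le p(w-y)-\alpha(w-y)^2\le P(w-y),
$$

so the infimum can be restricted to $w\le y$. For such $w$ and any $\ell>0$, convexity of $Q$ gives

$$
\Psi(y+\ell)\le P(w-y)+Q(w+\ell)\le P(w-y)+Q(w)+Q(y+\ell)-Q(y).
$$

Hence $\Psi(y+\ell)-\Psi(y)\le Q(y+\ell)-Q(y)$. The right side is the time integral of $2\alpha\mu y(t)-p\mu$ over a descent from $y+\ell$ to $y$. Summing over all jumps and descents,

$$
-2\phi\le\Psi(y(0))-\Psi(y(L))\le\sum_kP(x_k)+2\alpha\mu\int_0^Ly-p\mu L.\qquad∎
$$

Given a tariff $P$, the *bill* of node $i$ has two parts. It pays $rW_i/2$ per day. It also pays $\frac12\big(P(u)+P(-v)\big)$ for each record in which it deposits $u$ and its partner deposits $v$. For $\mu_i\ne0$, put $\alpha_i=r/(2|\mu_i|)$.

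**Lemma 3.4 (Cost of drift).** *Let $P$ be a tariff and $p\ge0$. Suppose that $i$ is a spender and $P(x)\ge px-\alpha_ix^2$ for all $x>0$, or that $i$ is an earner and $P(-x)\ge px-\alpha_ix^2$ for all $x>0$. Under every policy, the expected bill of $i$ up to time $t$ is at least $(p|\mu_i|-4b_i)t$, minus a constant independent of $t$.*

*Proof.* Let $i$ be a spender, and consider a time window of length $L=\phi/b_i$. Let $Z(t)$ be the increment of $M_i$ since the start of the window, and let $Z^*=\sup|Z|$ over the window. Doob's inequality gives $\mathbb EZ^*\le2\sigma_i\sqrt L$, so $rL\,\mathbb EZ^*\le2\phi$.

The path $y=\mathrm{out}_i-Z+Z^*$ is nonnegative, decreases at rate $|\mu_i|$, and jumps by the deposits $u$ of $i$. Simultaneous deposits can be merged, by subadditivity. Apply Lemma 3.3 to each sample path and take expectations. Since $2\alpha_i|\mu_i|=r$ and $\mathbb EZ(t)=0$,

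$$
\mathbb E\Big[\sum P(u)+r\int\mathrm{out}_i\Big]\ge p|\mu_i|L-4\phi .
$$

The path $\mathrm{in}_i+Z+Z^*$, read backwards in time, is also nonnegative and decreases at rate $|\mu_i|$. Its jumps are the numbers $-v$. So the same bound holds for $\mathbb E[\sum P(-v)+r\int\mathrm{in}_i]$. Average the two bounds and sum over consecutive windows.

For an earner, use the tariff $x\mapsto P(-x)$, and read $\mathrm{in}_i$ forwards and $\mathrm{out}_i$ backwards. ∎

## 4 Arbitrary Topology

### 4.1 Splitting the blockchain fee

We need one tariff that never collects more than the fee and is high enough for all users at once.

**Lemma 4.1 (Optimal tariff).** *There is a tariff $P$ with $P(x)+P(-x)=\phi$ for $x\ne0$, and there are numbers $p_i\ge0$ satisfying the hypothesis of Lemma 3.4 for all earners and spenders, such that $\sum_ip_i|\mu_i|=D$.*

*Proof.* Put $\alpha_\pm(s)=r/(2\mu_\pm(s))$, and define the *lot size*

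$$
A(s)=\sqrt{\frac{\phi}{\alpha_+(s)+\alpha_-(s)}},\qquad\text{so that}\qquad D=\int_0^V\frac{2\phi}{A(s)}\,ds. \tag{4}
$$

Both $\alpha_+$ and $\alpha_-$ are nonincreasing. The finitely many points $(\alpha_+(s),\alpha_-(s))$ are therefore totally ordered coordinatewise. Join the origin to these points, in increasing order, by line segments, and continue to infinity in the direction $(1,1)$.

For $x>0$, let $(a_+(x),a_-(x))$ be the unique point of this curve whose coordinates sum to $\phi/x^2$. The functions $a_\pm$ are nonnegative, continuous and nonincreasing, and $a_\pm(A(s))=\alpha_\pm(s)$. Define $P(0)=0$ and, for $x>0$,

$$
g_\pm(x)=\int_x^\infty a_\pm(y)\,dy,\qquad P(x)=x\,g_-(x),\qquad P(-x)=x\,g_+(x).
$$

Since $g_+(x)+g_-(x)=\phi/x$, we have $P(x)+P(-x)=\phi$ and $0\le P\le\phi$.

*Subadditivity.* For arguments of the same sign it holds because $g_\pm$ are nonincreasing. It is trivial if $x$, $y$ or $x+y$ is zero. Otherwise $x$ and $y$ have opposite signs, and we may assume that $x+y$ has the sign of $x$. Then $-x-y$ and $y$ have the same sign, so $P(-x)\le P(-x-y)+P(y)$. Substituting $P(-x)=\phi-P(x)$ and $P(-x-y)=\phi-P(x+y)$ gives $P(x+y)\le P(x)+P(y)$.

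*Prices.* For an earner $i$, the function $g_+(x)+\alpha_ix$ is convex, and its derivative vanishes at $A(s)$ for every $s\in J_i$. Let $p_i$ be its minimum value. Then $P(-x)\ge p_ix-\alpha_ix^2$ for $x>0$, and $p_i=g_+(A(s))+\alpha_+(s)A(s)$ on $J_i$. Define $p_i$ for spenders in the same way, using $g_-$. Since $J_i$ has length $|\mu_i|$,

$$
\sum_ip_i|\mu_i|=\int_0^V\Big(\frac{\phi}{A(s)}+\big(\alpha_+(s)+\alpha_-(s)\big)A(s)\Big)ds=D.\qquad∎
$$

### 4.2 A lower bound for every policy

**Theorem 4.2.** *The expected cost of any policy up to time $t$ is at least*

$$
t\cdot\max\Big\{B-\tfrac32D-r\sum_iz_i,\;D-3B\Big\},
$$

*minus a constant independent of $t$.*

*Proof.* Every channel and every record has two ends. The cost is therefore at least half the sum, over all users, of the quantities in Lemma 3.2. Together with (2), this gives the first bound.

For the second, bill all nodes using the tariff of Lemma 4.1. A record with deposits $u,v$ is billed a total of

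$$
\tfrac12\big(P(u)+P(-v)+P(v)+P(-u)\big)\le\phi .
$$

So the bills are nonnegative and add up to at most the cost. By Lemma 3.4, their expected sum grows at rate at least $D-4\sum_ib_i\ge D-3B$. ∎

## 5 Mesh Topology

We now construct the network. Throughout this section $1/\varepsilon$ is an integer, at least 20, and the constants in $O(\cdot)$ are absolute.

### 5.1 Operating a mesh

The balances of different users are dependent, but each stream of transfers affects only two of them. This is the only property of the demand pattern that we use. Call a family of random objects *2-local* if its members are functions of finitely many independent random elements, and each element is used by at most two members. The next lemma is a special case of the variance drop lemma in [MB07].

**Lemma 5.1.** *If $(F_i)$ is a 2-local family of square-integrable variables, then $\mathrm{Var}\sum_iF_i\le2\sum_i\mathrm{Var}\,F_i$.*

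*Proof.* Write $F_i-\mathbb EF_i=\sum_{U\neq\emptyset}F_{i,U}$ in the orthogonal Hoeffding decomposition, where $U$ ranges over sets of the independent elements. For each $U$, at most two of the $F_{i,U}$ are nonzero. Hence $\|\sum_iF_{i,U}\|_2^2\le2\sum_i\|F_{i,U}\|_2^2$. Sum over $U$. ∎

**Definition 5.2 (Schedule).** Consider $m$ users with processes $X_i'$. A *schedule* of width $w$, lot size $A$ and round length $\delta$ consists of positions $y_i(k)\in[-w/2,w/2]$ for $k\ge0$ and integers $N_i(k)$ for $k\ge1$. They are known at time $k\delta$ and satisfy

$$
y_i(k)=y_i(k-1)+X_i'(k\delta)-X_i'((k-1)\delta)-A\,N_i(k).
$$

For every $k$ we require:

- (a) The families $(y_i(k))_i$ and $(N_i(k))_i$ are 2-local.
- (b) For all $i$, all $q\in[0,1]$ and both signs, $\mathbb E\big(\pm y_i(k)/w-\frac12+q\big)^+\le q^2/2+\varepsilon^2$.
- (c) $\sum_i\mathbb EN_i(k)=0$, and $\mathrm{Var}\,N_i(k)\le10$ for all $i$.

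The *request rate* of the schedule is $\nu=\sup_k\sum_i\mathbb E|N_i(k)|/\delta$.

A uniformly distributed position gives exactly $q^2/2$ in (b). A star would follow the schedule at cost $rmw+\phi\nu$. A mesh needs about half of this.

**Lemma 5.3 (Cost of a mesh).** *Given a schedule with $\delta\ge\varepsilon^5\phi/(rw)$, the sampled processes $X_i'(\delta\lfloor t/\delta\rfloor)$ can be served on $O(m/\varepsilon^2)$ channels at cost at most*

$$
\big(\tfrac12+8\varepsilon\big)rmw+\tfrac12\phi\nu+3\varepsilon^{-11}rw .
$$

*Proof.* Join every two users by a channel of capacity $w/m$, and join each user to the bank by a channel of capacity $6\varepsilon w$. We keep user $i$ at position $y_i(k)$ throughout round $k$.

*Swaps.* At time $k\delta$, user $i$ makes $|N_i(k)|$ requests to move its position by $A$. Pair requests of opposite directions and serve each pair by one swap. Serve the remaining requests by swaps with the bank. The number of swaps is

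$$
\tfrac12\sum_i|N_i(k)|+\tfrac12\Big|\sum_iN_i(k)\Big|.
$$

By (a), (c) and Lemma 5.1, its expectation is at most $\nu\delta/2+\sqrt{5m}$.

*Feasibility.* Fix a round and write $u_i=y_i(k)/w$. By (3), applied to sets of users and their complements, it suffices that every set $S$ of $qm$ users satisfies

$$
\pm\sum_{i\in S}u_i\le\frac{mq(1-q)}2+3\varepsilon qm. \tag{5}
$$

For $q\le\varepsilon$ this follows from $|u_i|\le\frac12$. For $q'\in\{\varepsilon,2\varepsilon,\dots,1\}$ define

$$
F^\pm(q')=\sum_i\big(\pm u_i-\tfrac12+q'\big)^+ .
$$

Call the round *good* if $F^\pm(q')\le m(q'^2/2+2\varepsilon^2)$ for all these $q'$ and both signs. Each summand lies in $[0,1]$, so $\mathrm{Var}\,F^\pm(q')\le m/2$ by Lemma 5.1. By (b) and Chebyshev's inequality, the round is bad with probability at most

$$
\frac2\varepsilon\cdot\frac{m/2}{\varepsilon^4m^2}=\frac1{\varepsilon^5m}.
$$

In a good round, take $q>\varepsilon$ and round it up to a grid point $q'$. Then

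$$
\pm\sum_{i\in S}u_i\le qm\big(\tfrac12-q'\big)+F^\pm(q')
\le m\Big(\frac{q(1-q)}2+\frac{(q'-q)^2}2+2\varepsilon^2\Big).
$$

The last two terms in the parentheses sum to at most $3\varepsilon^2\le3\varepsilon q$, which proves (5).

In a bad round, enlarge each bank channel by $w$ with a resizing, and undo this when the round ends. The bank channels alone then satisfy (3). This costs at most $2m\phi+rmw\delta$.

*Sparsity.* By [BSS12], every weighted graph on $m$ vertices has a reweighted subgraph with $O(m/\varepsilon^2)$ edges in which each cut has between $1$ and $1+\varepsilon$ times its original weight. Replace the complete graph on the users by such a subgraph. Feasibility is preserved. The total capacity between users is half the sum of the singleton cuts, so it is at most $(1+\varepsilon)mw/2$.

*Cost.* Altogether, the cost is at most

$$
\Big(\frac{1+\varepsilon}2+6\varepsilon\Big)rmw+\frac{\phi\nu}2+\sqrt{5m}\,\frac\phi\delta+\varepsilon^{-5}\Big(\frac{2\phi}\delta+rw\Big).
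$$

Now use $\phi/\delta\le\varepsilon^{-5}rw$ and $\varepsilon^{-5}\sqrt{5m}\le\varepsilon m+2\varepsilon^{-11}$. ∎

### 5.2 Serving the noise

Fix a user $i$ and a number $h$ with $z_i\le\varepsilon^3h$. The *reset walk* $Y_i(t)\in(-h,h)$ moves with $M_i$. Whenever its absolute value reaches or exceeds $h$, it is shifted by $h$ towards zero.

**Lemma 5.4 (Reset walk).** *The reset walk has a stationary distribution. In stationarity, resets occur at rate at most $\sigma_i^2/h^2$, and every convex 1-Lipschitz function $\psi$ satisfies*

$$
\mathbb E\psi(Y_i/h)\le\mathbb E\psi(U)+37\varepsilon^3,
$$

*where $U$ is uniform on $[-1,1]$.*

*Proof.* Rescale money and time so that $h=\sigma_i=1$, and drop the index. Transfers now have size at most $z\le\varepsilon^3$.

We have $Y(t)\equiv Y(0)+M(t)\pmod1$. If $Y(0)$ has a density, then the density of $Y(t)$ is at most the periodic extension of the density of $Y(0)+M(t)$ modulo 1. Hence the transition operators are bounded on $L^2(-1,1)$. Moreover, if $Y(0)$ is uniform on $[0,1)$, all later densities are at most 1. Their time averages have a weak limit point in $L^2$, which is an invariant probability density.

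In stationarity, the expected change of $f(Y)$ is zero for every $C^2$ function $f$. The noise contributes at the rate

$$
\mathcal Lf(y)=\sum_s\lambda_s\,[f(y+s)-f(y)-sf'(y)],
$$

where $\lambda_s$ is the rate of transfers of signed size $s$, and $\sum_s\lambda_ss^2=1$. For $f(y)=y^2$ we have $\mathcal Lf=1$, and every reset lowers $f$ by at least 1. So resets occur at rate at most 1.

Let $c=\int_{-1}^1\psi(y)(1-|y|)\,dy$. Choose $f$ with $f''=\psi-c$ and $f(0)=f(1)=0$. Then

$$
f(-1)=f(1)-2f(0)+f(-1)=\int_{-1}^1f''(y)(1-|y|)\,dy=0 .
$$

On $[-2,2]$ we have $|f''|\le3$. Since $f'$ vanishes somewhere in $(0,1)$, also $|f'|\le9$ there. A reset goes from within $z$ of $\pm1$ to within $z$ of $0$, so it changes $f$ by at most $18z$. As $f''$ is 1-Lipschitz, $|\mathcal Lf-f''/2|\le z/6$. Therefore

$$
|\mathbb E\psi(Y)-c|\le2(18z+z/6)\le37z .
$$

Finally, $1-|y|$ is the density of the average of two independent copies of $U$. Convexity gives $c\le\mathbb E\psi(U)$. ∎

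**Lemma 5.5 (Serving the noise).** *The processes $(M_i)$ can be served on $O(n/\varepsilon^2)$ channels at cost at most $(1+O(\varepsilon))B+O(\varepsilon^{-12})\Gamma$.*

*Proof.* Put $h_i=b_i/r$, so that $\sigma_i^2=rh_i^3/\phi$. Serve each user with $z_i>\varepsilon^3h_i$ by Lemma 3.1, at cost at most $3\varepsilon^{-3}rz_i$. For the other users, round $h_i$ up to an integer power $h$ of $1+\varepsilon$, and group them by the value of $h$.

For one group, take

$$
w=2h,\qquad A=h,\qquad\delta=\varepsilon^5\phi/(rh).
$$

Then $\sigma_i^2\delta\le\varepsilon^5h^2$. Start the reset walks independently from their stationary distributions. Let $y_i(k)=Y_i(k\delta)$. Let $N_i(k)$ be the number of downward resets minus the number of upward resets in $((k-1)\delta,k\delta]$.

We check that this is a schedule. Condition (a) holds because $Y_i$ depends only on its initial value and on the streams involving $i$. For (b), apply Lemma 5.4 to $\psi(y)=(\pm y-1+2q)^+$, which has $\mathbb E\psi(U)=q^2$. Divide by 2 and use $19\varepsilon^3\le\varepsilon^2$. For (c), note that $hN_i(k)$ is the increment of $M_i-Y_i$ over the round. Hence $\mathbb EN_i(k)=0$ and $\mathbb EN_i(k)^2\le2\varepsilon^5+8\le10$.

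By Lemma 5.4, $\phi\nu\le\sum_i\phi\sigma_i^2/h^2\le\sum_ib_i$, where the sums run over the group. Also $rmw\le2(1+\varepsilon)\sum_ib_i$. So Lemma 5.3 serves the sampled noise at cost at most

$$
\big(\tfrac32+O(\varepsilon)\big)\sum_ib_i+O(\varepsilon^{-11})\,rh .
$$

It remains to serve $M_i(t)-M_i(\delta\lfloor t/\delta\rfloor)$. Use a bank channel of capacity $2\varepsilon h$, and swap its position to zero whenever the absolute value reaches or exceeds $\varepsilon h$. If this happens during a round, one more swap at the end of the round restores position zero. By Doob's inequality, the probability $\rho$ that it happens satisfies

$$
\rho\le\frac{\mathbb EM_i(\delta)^4}{(\varepsilon h)^4}\le\frac{3(\sigma_i^2\delta)^2+\sigma_i^2\delta z_i^2}{(\varepsilon h)^4}\le4\varepsilon^6 .
$$

By the strong Markov property, the expected number of swaps per round is at most $2\rho/(1-\rho)$. This channel therefore costs at most $2\varepsilon rh+O(\varepsilon^6)\phi/\delta=O(\varepsilon)b_i$.

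Now sum over the groups. Their values of $h$ are distinct powers of $1+\varepsilon$, so the sum of $rh$ over the groups is $O(1/\varepsilon)\max_ib_i$. ∎

### 5.3 Serving the drift

**Lemma 5.6 (Serving the drift).** *The processes $(\mu_it)$ can be served on $O(n/\varepsilon^2)$ channels at cost at most $(1+O(\varepsilon))D+O(\varepsilon^{-12})\Gamma$.*

*Proof.* Round the nondecreasing function $A(s)$ of (4) up to an integer power of $1+\varepsilon$. Each rounded value $A$ is taken on an interval $I\subseteq[0,V]$. Its group consists of the $m$ users with $|J_i\cap I|>0$.

Give each of these users the process $f_it$, where $f_i=\mathrm{sign}(\mu_i)\,|J_i\cap I|$. Then $\sum_if_i=0$ and $\sum_i|f_i|=2|I|$. The processes of a user, over all its groups, add up to $\mu_it$. The endpoints of the intervals $J_i$ cut $[0,V]$ into at most $n$ pieces, each with one earner, one spender and one group. So the group sizes sum to at most $2n$.

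Take $w=A$ and $\delta=\varepsilon\phi/(rA)$. Let $U_i$ be independent and uniform on $[0,A)$, and put

$$
y_i(k)=\big((U_i+f_ik\delta)\bmod A\big)-A/2 .
$$

These positions are independent and uniform. The resulting $N_i(k)$ are independent across users, have mean $f_i\delta/A$, and equal the floor or the ceiling of that mean. Thus we have a schedule with $\nu=2|I|/A$.

Let $D_I=\int_I2\phi/A(s)\,ds$. Then $\phi\nu/2=\phi|I|/A\le D_I/2$. All but at most four members of the group have $J_i\subseteq I$, so

$$
m-4\le\int_I\Big(\frac1{\mu_+(s)}+\frac1{\mu_-(s)}\Big)ds=\int_I\frac{2\phi}{rA(s)^2}\,ds\le\frac{(1+\varepsilon)D_I}{rA}.
$$

By Lemma 5.3, the sampled processes can be served at cost at most $(1+O(\varepsilon))D_I+O(\varepsilon^{-11})rA$.

The remainder $f_i\,(t-\delta\lfloor t/\delta\rfloor)$ fits in a bank channel of capacity $|f_i|\delta$ and needs no records. These channels cost $2r|I|\delta\le\varepsilon D_I$ in total.

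Finally, the $D_I$ sum to $D$. Since $rA(s)\le\sqrt{2r\phi\,\mu_+(s)}\le\sqrt2\max_id_i$, the sum of $rA$ over the groups is $O(1/\varepsilon)\Gamma$. ∎

*Proof of Theorem 2.1.* The lower bound follows from Theorem 4.2. For the upper bound, run the policies of Lemmas 5.5 and 5.6 side by side, after decreasing $\varepsilon$ by a constant factor. ∎

## 6 Star Topology

In a *star policy*, every channel and every record is between a user and a single bank. Let $\mathrm{STAR}$ be the infimum of the costs of these policies.

**Theorem 6.1 (Cost of the star).** *In a large noise-dominated economy, $\mathrm{STAR}\sim2\,\mathrm{OPT}$. In a large drift-dominated economy, $\mathrm{STAR}\sim2\sum_id_i$, and hence*

$$
\sqrt2-o(1)\le\mathrm{STAR}/\mathrm{OPT}\le2+o(1).
$$

*Proof.* Lemma 3.1 gives $\mathrm{STAR}\le2B+2\sum_id_i$. In a star policy, each channel and each record involves exactly one user. So Lemma 3.2 and (2) give

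$$
\mathrm{STAR}\ge2B-3D-2r\sum_iz_i .
$$

Next apply Lemma 3.4 with $P(x)=\phi/2$ for $x\ne0$ and $p=\sqrt{2\phi\alpha_i}$, so that $p|\mu_i|=d_i$. The users' bills add up to at most half the cost. This gives $\mathrm{STAR}\ge2\sum_id_i-6B$. The claims now follow from Corollary 2.2 and (2). ∎

Thus the factor of two, which is the worst case for a hub in [SZ20], is lost in *every* large balanced economy once the competing network may adapt. Adding more hubs, or letting their customers share records, cannot close the gap.

To state this, say that a set $H$ of nodes *holds a share* $\kappa$ if, for arbitrarily large $t$,

$$
\mathbb E\int_0^t\sum_{i\in H}W_i\;\ge\;\kappa\,\mathbb E\int_0^t\sum_iW_i .
$$

If every channel has an end in $H$, then $H$ holds a share $1/2$.

**Theorem 6.2 (Price of centralization).** *Fix $\kappa\in[0,1)$. In a large economy, let $H$ consist of any banks, together with users whose total $b_i+d_i$ is $o(B+D)$. A policy in which $H$ holds a share $\kappa$ costs at least*

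- *$\big((1-\kappa)^{-2/3}-o(1)\big)\,\mathrm{OPT}$, if the economy is noise-dominated;*
- *$\big((1-\kappa)^{-1/2}-o(1)\big)\,\mathrm{OPT}$, if it is drift-dominated.*

*Proof.* Put $r'=r/(1-\kappa)$. At the horizons in question, the expected interest is at least $\frac{r'}2\,\mathbb E\int_0^t\sum_{i\notin H}W_i$. Repeat the proof of Theorem 4.2 with $r'$ in place of $r$, summing only over users outside $H$.

The inequality $p_ix-\alpha_ix^2\le\phi$ gives $p_i\le2\sqrt{\phi\alpha_i}$. So each omitted user would have contributed $O(b_i+d_i)$, and the total omission is $o(B+D)$. Replacing $r$ by $r'$ multiplies $B$ by $(1-\kappa)^{-2/3}$ and $D$ by $(1-\kappa)^{-1/2}$. Apply Corollary 2.2. ∎

## 7 Equilibrium Fee

As in [BSZ17], the blockchain supplies $\tau$ records per day, and the miners' revenue is $\tau\phi$. Fix $r$ and $\tau$, and let $n\to\infty$. An *equilibrium* is a sequence of positive fees and policies such that each policy costs $(1+o(1))\mathrm{OPT}$ at its fee and uses $(1+o(1))\tau$ records per day in the long run. A *star equilibrium* is defined in the same way, using star policies and $\mathrm{STAR}$.

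**Theorem 7.1 (Equilibrium fee).** *Suppose that $z_i$, $\sigma_i$, $1/\sigma_i$ and $|\mu_i|$ are bounded by a constant. In each case below, equilibria and star equilibria exist, and their fees $\phi_{\rm opt}$ and $\phi_{\rm star}$ satisfy the stated formulas.*

*(i) If all $\mu_i=0$, then*

$$
\phi_{\rm opt}\sim r\Big(\frac1{2\tau}\sum_i\sigma_i^{2/3}\Big)^{3/2},\qquad\phi_{\rm star}\sim2^{3/2}\,\phi_{\rm opt}.
$$

*(ii) If $\sum_i|\mu_i|=\Omega(n)$, then*

$$
\phi_{\rm opt}\sim\frac r{2\tau^2}\Big(\int_0^V\sqrt{\tfrac1{\mu_+}+\tfrac1{\mu_-}}\Big)^2,\qquad
\phi_{\rm star}\sim\frac r{\tau^2}\Big(\sum_i\sqrt{|\mu_i|}\Big)^2,
$$

*and $2-o(1)\le\phi_{\rm star}/\phi_{\rm opt}\le4+o(1)$.*

*Proof.* We have $B=\Theta(n\phi^{1/3})$. In case (i), $D=0$, and in case (ii), $D=\Theta(n\phi^{1/2})$.

First, equilibrium fees tend to infinity. Otherwise, along a subsequence, Lemma 3.1 bounds the daily interest by $C_0n$ for some constant $C_0$. At any constant fee $\phi'$, the same policies would cost at most $C_0n+O(1)$. For large enough $\phi'$, this contradicts Theorem 4.2.

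When $\phi\to\infty$, the economy is large. It is noise-dominated in case (i) and drift-dominated in case (ii). Let $(F,\gamma)$ be $(B,1/3)$ and $(D,1/2)$, respectively.

Take any policy of cost $(1+o(1))F$. Let $(K,N)$ be any limit point, as the horizon grows, of its expected daily interest and expected daily number of records. Then $K+\phi N\le(1+o(1))F$. For fixed $\theta>0$, Theorem 4.2 at the fee $\theta\phi$ gives

$$
K+\theta\phi N\ge(\theta^\gamma-o(1))F .
$$

Subtracting, $(\theta-1)\phi N\ge(\theta^\gamma-1-o(1))F$. Letting $\theta$ approach 1 from each side yields $\phi N\sim\gamma F$.

So a near-optimal policy clears the market exactly when $\phi\tau\sim\gamma F$. Solving for $\phi$ proves both existence and the formula for $\phi_{\rm opt}$. For the star, use the bounds in the proof of Theorem 6.1, with $F=2B$ or $F=2\sum_id_i$. The range of the ratio follows from (2). ∎

In particular, the fee grows as $n^{3/2}$ in case (i) and as $n^2$ in case (ii). Doubling the block size divides the miners' revenue asymptotically by $\sqrt2$ and by $2$, respectively.

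## 8 Discussion

We charged the same fee for every record, whereas in [BSZ17] a channel reset costs $a\phi$ for some $a\in[1,2]$. Theorem 2.1 still holds if every record other than a swap costs $a\phi$, since the mesh uses such records only in bad rounds. Even if each swap required two records, the mesh would cost about $2^{1/3}B$ in a large balanced economy, against $2B$ for the star.

Our conclusions are asymptotic, and we have not optimized the factor $\varepsilon^{-12}$. They describe what cooperating users can achieve, and do not address whether selfish users would build the mesh. The decentralization that we prove necessary concerns capital. In our construction, a bank with little capital still relays payments within each round.

The main remaining question is the exact constant when $B$ and $D$ are comparable. A user then needs swaps of two different sizes, and the matching of records interacts with the choice of capacities. It would also be useful to know how much more can be saved by channels with more than two parties, or by declining some transfers.

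## Appendix A: Numeric examples

Consider a large drift-dominated economy of customers and merchants. Each customer spends $\mu$ per day, and there are $k$ customers per merchant, so each merchant earns $k\mu$. Measure the cost per customer in units of $\sqrt{r\phi\mu}$. By (1) and Theorem 6.1, the optimal cost tends to $\sqrt{2+2/k}$, and the cost of the star tends to $2+2/\sqrt k$. Under the assumptions of Theorem 7.1, the ratio of the equilibrium fees is the square of the ratio of these costs.

| $k$ | Optimal cost | Star cost | Cost ratio | Fee ratio |
|---|---|---|---|---|
| 1 | 2 | 4 | 2 | 4 |
| 4 | 1.58 | 3 | 1.90 | 3.60 |
| 100 | 1.42 | 2.2 | 1.55 | 2.40 |
| $\to\infty$ | $\sqrt2$ | 2 | $\sqrt2$ | 2 |

If each customer pays only one merchant, a dedicated channel between them costs 2 in these units. For every $k>1$ the mesh is cheaper, because the merchant's inbound capacity is reused as its customers are replenished one after another.
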